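# A Short Lyapunov Proof for Loopless SARAH

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Hanchi showed that loopless SARAH has complexity $O((n+\kappa)\log\frac1\varepsilon)$ on a strongly convex average of smooth convex functions. We give a simpler proof of that theorem, with the same Lyapunov function, constants and parameter ranges. We measure the progress of a step by strong convexity at the new iterate, instead of smoothness at the old one. The resulting decrease pays directly for a refresh of the gradient estimator, and the theorem becomes the sum of two inequalities, with no auxiliary parameters to tune.

## 1 Introduction

This note concerns the finite-sum problem:

$$\min_{x\in\mathbb{R}^d}\left\{F(x) := \frac1n\sum_{i=1}^n f_i(x)\right\} \tag{1}$$

in which each $f_i$ is convex and $L$-smooth, and only the average $F$ is required to be $\mu$-strongly convex. We write $\kappa = L/\mu$.

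SARAH [9] solves (1) with a recursively updated gradient estimator, which is periodically refreshed by computing a full gradient. Its loopless form, L-SARAH [5], also known as PAGE [6], refreshes with probability $q$ at each iteration. Short analyses that do not use convexity are known [6, 7], but with single samples and $q=1/n$ they need a step size of order $1/(L\sqrt n)$.

El Hanchi [2] used convexity to allow the step size $1/(4L)$ and obtained the complexity $O((n+\kappa)\log\frac1\varepsilon)$. The main obstacle is a mismatch of indices: a refresh adds a multiple of $\|\nabla F(x_{k+1})\|^2$ to the Lyapunov function, while the usual descent inequality subtracts a multiple of $\|\nabla F(x_k)\|^2$. In [2], one is converted into the other by Young's inequality with a weight depending on $q$, and the remainder is charged to a negative term in an exact variance identity. This couples all the estimates, and leads to a six-term inequality in four free parameters.

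Condat and Richtárik [1] reach the same complexity in a more general setting, with a different Lyapunov function. They cancel the refresh term by building a negative multiple of $\|\nabla F(x_k)\|^2$ into that function. They must then check that the function is nonnegative and carry the extra term through the contraction.

Here we show that the mismatch need not arise. Strong convexity at $x_{k+1}$ gives a descent inequality that already subtracts a multiple of $\|\nabla F(x_{k+1})\|^2$. The full theorem of [2] follows with neither a conversion nor a correction term.

## 2 Algorithm

Algorithm 1 is the version of L-SARAH studied in [2]. The initial estimator $v_0$ is arbitrary, and all random draws are independent.

> **Algorithm 1: Loopless SARAH (L-SARAH)**
>
> **Parameters:** step size $\alpha>0$, refresh probability $q\in(0,1]$
>
> **Initialization:** $x_0,v_0\in\mathbb{R}^d$
>
> **for** $k=0,1,2,\dots$ **do**
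> - set $x_{k+1}=x_k-\alpha v_k$
> - with probability $q$, set $v_{k+1}=\nabla F(x_{k+1})$ *(refresh)*
> - otherwise, draw $i_k$ uniformly from $[n]$ and set $v_{k+1}=v_k+\nabla f_{i_k}(x_{k+1})-\nabla f_{i_k}(x_k)$

## 3 Assumptions & inequalities

Norms are Euclidean and all functions are differentiable. The assumptions are those of [2], and each is required for all $x,y\in\mathbb{R}^d$.

**Assumption 1.** *$F$ is $\mu$-strongly convex, with $\mu>0$:*
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2.$$

**Assumption 2.** *Each $f_i$ is convex:*
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle.$$

**Assumption 3.** *Each $f_i$ is $L$-smooth:*
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac L2\|y-x\|^2.$$

The last two assumptions enter only through the textbook cocoercivity inequality ([8], Theorem 2.1.5). We include its usual proof, so that nothing below rests on a citation.

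**Lemma 1.** *For all $i,x,y$, the difference $\delta=\nabla f_i(y)-\nabla f_i(x)$ satisfies $\|\delta\|^2\le L\langle\delta,y-x\rangle$. Consequently, $\nabla F$ is $L$-Lipschitz.*

*Proof of Lemma 1.* Bound $f_i(y-\delta/L)$ from below by Assumption 2 at $x$, and from above by Assumption 3 at $y$. Comparing the two bounds gives:
$$\frac1{2L}\|\delta\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle.$$
Adding the same inequality with $x$ and $y$ exchanged proves the first claim. Cauchy–Schwarz then gives $\|\delta\|\le L\|y-x\|$, and averaging over $i$ proves the second. □

## 4 Convergence Analysis

Let $x^*$ be the minimizer of $F$, and abbreviate:
$$g_k:=\nabla F(x_k),\qquad e_k:=v_k-g_k,\qquad r_k:=x_k-x^*.$$
We track one quantity for the iterate and one for the estimator:
$$\Phi^k:=F(x_k)-F(x^*)+\frac\mu2\|r_k\|^2,\qquad W^k:=\|e_k\|^2+\frac17\|v_k\|^2.$$
The Lyapunov function of [2] is $\Phi^k+a\|e_k\|^2+b\|v_k\|^2$ with $a=\frac{3\alpha}q$ and $b=\frac{3\alpha}{7q}$, that is:
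$$T^k:=\Phi^k+\frac{3\alpha}q\,W^k. \tag{2}$$

**Theorem 1** (El Hanchi [2]). *Let Assumptions 1–3 hold, and run Algorithm 1 from any $x_0,v_0$ with $0<\alpha\le\frac1{4L}$ and $q\in(0,1]$. Then for every $k\in\mathbb{N}$:*
$$\mathbb{E}[T^k]\le(1-\rho)^k\,T^0,\qquad \rho:=\min\left\{\frac{\alpha\mu}2,\frac q2\right\}.$$
*In particular, for $q=\frac1n$ and $\alpha=\frac1{4L}$, accuracy $\varepsilon$ is reached in $O((n+\kappa)\log\frac1\varepsilon)$ iterations.*

### 4.1 Useful Lemmas

We prove one inequality for each term of (2), under the hypotheses of the theorem. Write $\mathbb{E}_k$ for expectation given the draws made before iteration $k$. These draws determine $x_k$, $v_k$ and $x_{k+1}$.

The first lemma says that, on average, only a refresh can increase $W^k$. Its two ingredients go back to [9] and are also used in [2]; see [3] for a recent exposition.

**Lemma 2.** *The estimator satisfies:*
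$$\mathbb{E}_k[W^{k+1}]\le(1-q)W^k+\frac q7\|g_{k+1}\|^2.$$

*Proof of Lemma 2.* After a refresh, $W^{k+1}=\frac17\|g_{k+1}\|^2$. Otherwise, put $\delta=\nabla f_{i_k}(x_{k+1})-\nabla f_{i_k}(x_k)$, and let $\mathbb{E}_i$ average over $i_k$. Lemma 1 gives $\langle\delta,v_k\rangle\le-\frac1{\alpha L}\|\delta\|^2\le-4\|\delta\|^2$, so:
$$\|v_{k+1}\|^2=\|v_k+\delta\|^2\le\|v_k\|^2-7\|\delta\|^2.$$
Since $\mathbb{E}_i\delta=g_{k+1}-g_k$, the error changes by the centered vector $\delta-\mathbb{E}_i\delta$, so:
$$\mathbb{E}_i\|e_{k+1}\|^2\le\|e_k\|^2+\mathbb{E}_i\|\delta\|^2.$$
Thus $\mathbb{E}_i[W^{k+1}]\le W^k$ when there is no refresh. Weighting the two cases by $q$ and $1-q$ proves the claim. □

The second lemma is the step that differs from the earlier analyses. It is deterministic and does not involve $q$.

**Lemma 3.** *The iterates satisfy:*
$$\Phi^{k+1}+\frac\alpha2\|g_{k+1}\|^2\le\left(1-\frac{\alpha\mu}2\right)\Phi^k+\frac{3\alpha}2\|e_k\|^2.$$

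*Proof of Lemma 3.* Apply Assumption 1 with $(x,y)=(x_{k+1},x_k)$, and expand $r_{k+1}=r_k-\alpha v_k$:
$$\begin{aligned}
F(x_{k+1})&\le F(x_k)-\alpha\langle g_{k+1},v_k\rangle-\tfrac{\mu\alpha^2}2\|v_k\|^2,\\
\tfrac\mu2\|r_{k+1}\|^2&=\tfrac\mu2\|r_k\|^2-\alpha\mu\langle r_k,v_k\rangle+\tfrac{\mu\alpha^2}2\|v_k\|^2.
\end{aligned}$$
The last terms cancel when we add, leaving:
$$\Phi^{k+1}\le\Phi^k-\alpha\langle g_{k+1},v_k\rangle-\alpha\mu\langle r_k,v_k\rangle. \tag{3}$$

For the first inner product, Lemma 1 gives $\|g_{k+1}-g_k\|\le\frac14\|v_k\|$, so $\|g_{k+1}-v_k\|^2\le2\|e_k\|^2+\frac18\|v_k\|^2$. Hence:
$$\|g_{k+1}\|^2-2\langle g_{k+1},v_k\rangle=\|g_{k+1}-v_k\|^2-\|v_k\|^2\le2\|e_k\|^2. \tag{4}$$

For the second, Assumption 1 at the pairs $(x^*,x_k)$ and $(x_k,x^*)$ reads $\mu\|r_k\|^2\le\Phi^k\le\langle r_k,g_k\rangle$. As $v_k=g_k+e_k$, we get:
$$-2\mu\langle r_k,v_k\rangle\le-2\mu\Phi^k+\mu^2\|r_k\|^2+\|e_k\|^2\le-\mu\Phi^k+\|e_k\|^2. \tag{5}$$

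Multiply (4) and (5) by $\frac\alpha2$ and substitute them into (3). □

### 4.2 Proof of Theorem

*Proof of Theorem 1.* Apply Lemma 2, and then Lemma 3 together with $\frac37\le\frac12$ and $\|e_k\|^2\le W^k$:
$$\begin{aligned}
\mathbb{E}_k[T^{k+1}]&\le\Phi^{k+1}+\frac{3\alpha}7\|g_{k+1}\|^2+(1-q)\frac{3\alpha}qW^k\\
&\le\left(1-\frac{\alpha\mu}2\right)\Phi^k+\left(1-\frac q2\right)\frac{3\alpha}qW^k\;\le\;(1-\rho)T^k.
\end{aligned}$$
The stated bound follows by the tower property and induction on $k$.

For $q=\frac1n$ and $\alpha=\frac1{4L}$ we have $1/\rho=\max\{8\kappa,2n\}$. Therefore $\mathbb{E}[\Phi^k]\le\mathbb{E}[T^k]\le\varepsilon$ once $k\ge\max\{8\kappa,2n\}\log(T^0/\varepsilon)$. Each iteration evaluates $qn+2(1-q)\le3$ component gradients in expectation. □

## 5 Discussion

The theorem and its Lyapunov function are due to El Hanchi [2], and (5) is a variant of the distance estimate used there. The closest earlier treatment of the refresh term is the cancellation in [1]. That paper also covers weakly convex components, the Polyak–Łojasiewicz condition and larger step sizes, which we do not address. Using convexity at the new iterate is classical for the proximal point method [4], and also appears in tight analyses of exact and inexact gradient descent [10, 11].

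Our contribution is to bring that device to L-SARAH, in the form of Lemma 3, where it separates the analysis of the iterate from that of the estimator. The $q$-dependent Young inequality, the negative term of the variance identity and the six coupled coefficient conditions of [2] are no longer needed. Neither are the correction term of [1] and its nonnegativity check. The constants can also be read off from the argument:

- The ratio $a/b=7$ is the value of $\frac2{\alpha L}-1$ at $\alpha=\frac1{4L}$.
- The weight $a=\frac{3\alpha}q$ lets half of the contraction in Lemma 2 absorb the error term of Lemma 3.
- The only remaining condition is $qb\le\frac\alpha2$, which is $\frac37\le\frac12$.

The separation also handles all $q\in(0,1]$ at once. The proof in [2] discards a multiple of $\|g_{k+1}-g_k\|^2$ whose coefficient, for the Young parameter $\gamma=6/q$ chosen there, equals:
$$qb(1+\gamma)-(1-q)a=\frac{3\alpha(8q-1)}{7q}.$$
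This is positive for $q>\frac18$, so that argument needs a further estimate in this range. The proof above confirms the theorem on the whole range originally stated.
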